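# The Cost of Stable Equivariance for Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation is a common substitute for building a symmetry into a neural network. Dong, Flinth and Gerken recently showed that, for Bayesian neural networks with exponential-family posteriors, exact gradient descent on augmented data never leaves the set of invariant posteriors. We determine when this invariance can be upgraded to local attraction. It can, for all data, exactly when the family contains the group averages of products of its symmetry-breaking statistics. Natural gradient descent then removes small asymmetries at a rate that depends on neither the network nor the data. Such a family needs quadratically many parameters. Our main result is a sharp lower bound for every smaller budget. For a finite group $G$, a smooth family with $j$ parameters beyond the mean can protect at most $2\sqrt{|G|j}$ symmetry-breaking directions, and we find the exact optimum for every $j$ and every representation. A quadratic lower bound also holds for deep tanh networks. If the symmetry is an unknown subgroup of a group whose regular representation occurs in weight space, a finite-dimensional family with guaranteed attraction exists if and only if that group is cyclic of prime-power order.

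## 1 Introduction

Many learning tasks come with a symmetry, and augmenting the training data is the simplest way to tell a network about it. Since augmentation enforces nothing, two questions arise. Does training preserve the symmetry, and does it restore the symmetry after a perturbation?

For Bayesian neural networks (BNNs) trained by variational inference, Dong, Flinth and Gerken [1] answered the first question. Suppose the variational family is an exponential family closed under a finite group $G$, and the prior is invariant. Then gradient descent on augmented data preserves the set $H_G$ of invariant posteriors [1, Theorem 3.7(iii)]. These posteriors have exactly equivariant predictive maps. The symmetrization methods of [1] therefore move the posterior into $H_G$ once and then train without constraints. Stochastic gradients perturb the posterior at every step, however, and the reported runs drift away from equivariance [1, Appendix K].

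This work addresses the second question. We ask whether a better variational family can make $H_G$ attracting whatever the data, and how large such a family must be. For point estimates, no such guarantee holds [2].

We obtain the following results.

- We characterize the families for which $H_G$ is locally attracting for every invariant likelihood (Theorem 3.3). Such families exist, and they need neither a penalty term nor convexity.
- For every parameter budget, we determine exactly how many unstable directions the best smooth family must allow at a local minimum of the loss on $H_G$ (Theorem 3.5). For mean-field Gaussians on $n$ freely permuted weights, all but $2\sqrt n$ of the symmetry-breaking mean directions can be unstable at once.
- We show that, in general, no exponential family gives attraction for unknown symmetries (Theorem 3.8), and that no continuous one gives global attraction (Proposition 3.9).
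- We prove a quadratic lower bound for deep tanh networks (Theorem 4.1). For a small network on rotated images, it determines the required family size up to a factor of $4.4$.

## 2 Related Work

**Augmentation and training dynamics.** Nordenfors, Ohlsson and Flinth [2] showed that equivariant weights form an invariant set of augmented training, and that a point that is stable within this set can be unstable in the full space. Nordenfors and Flinth [3] made the set attracting by adding a penalty, whose strength must exceed a bound depending on derivatives of the risk. Infinite ensembles are exactly equivariant [4, 5], and [6] analyzes weight averaging near an equivariant minimizer. None of these works relates stability to the size of a variational family.

**Symmetry in variational inference.** Known guarantees that the variational optimum inherits a symmetry go through its uniqueness [1, 7, 8]. Gelberg et al. [9] impose invariance by mixing over an orbit. Ghorbani, Javadi and Montanari [10] found an unstable symmetric point of mean-field inference in topic models.

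One special case of our positive result is classical. At a stationary full-covariance Gaussian, the expected Hessian of the negative log posterior equals the precision [11]. For $G=\{\pm I\}$, this makes the symmetric point stable, as is familiar from the Gaussian effective potential in field theory [12]. To our knowledge, the general criterion and the lower bounds are new.

**Techniques.** We use the regression view of natural gradients due to Salimans and Knowles [13], an equivariant version of the rank reduction of Barvinok [14] and Pataki [15], and Cybenko's observation that ridge functions determine measures [16]. Our use of the complex poles of tanh follows identifiability proofs such as [17]. Proposition 3.7 borrows the projection onto a fundamental domain from [18].

## 3 Theory

After fixing the setting (Section 3.1), we characterize attraction (Section 3.2) and compute its cost (Section 3.3). We then describe two guarantees that additional parameters cannot provide (Section 3.4).

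### 3.1 Preliminaries

**Group actions.** Let $G$ be a nontrivial finite group of orthogonal maps of the weight space $\Theta=\mathbb R^n$. Write $\Theta_G$ for the fixed subspace and $\Theta_\perp$ for its orthogonal complement, with dimensions $n_G$ and $n_\perp$. The group average of a function $w$ on $\Theta$ is
$$Pw=\frac1{|G|}\sum_{g\in G}w\circ g .$$
For a $G$-stable subspace $U$, let $D(U)$ be the dimension of the space of symmetric operators on $U$ that commute with $G$.

**Exponential families.** We use the prior $p_0$, a positive $G$-invariant density, as the base measure:
$$q_\eta=p_0\exp\big(s_\eta-A(\eta)\big),\qquad s_\eta=\eta^\top T,\qquad \eta\in H\subseteq\mathbb R^k .$$
Here $H$ is the interior of the set where $A$ is finite, and $0\in H$. The functions $1,T_1,\dots,T_k$ are linearly independent modulo null sets, and $\mathcal S$ denotes their span. Any invariant member of a family may serve as $p_0$. All families below satisfy the following assumption.

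**Assumption 3.1 (Closed family with free mean).** The space $\mathcal S$ is stable under $s\mapsto s\circ g$ for all $g\in G$, and it contains all linear functions of $\theta$.

The first part is the closure condition of [1, Theorem 3.2]. The second holds for the usual Gaussian families. It excludes the trivial solution in which every member is invariant by construction.

We split $\mathcal S=\mathcal S_G\oplus\mathcal S_\perp$, where $\mathcal S_G=P\mathcal S$ and $\mathcal S_\perp=(1-P)\mathcal S$. We choose the $T_i$ centered and orthonormal in $L^2(p_0)$, each lying in one summand. Then $G$ acts orthogonally on the natural parameters, and $\eta=\eta_G+\eta_\perp$ has a *tangential* and a *transverse* part. The invariant posteriors form the set $H_G=\{\eta\in H:\eta_\perp=0\}$.

**Variational inference.** An *invariant log-likelihood* is a $G$-invariant measurable function $\ell$ on $\Theta$ of at most polynomial growth. Augmentation makes the likelihood invariant whenever the network is compatible, $f(gx;\theta)=gf(x;g^{-1}\theta)$, and the noise model is invariant [1, Proposition 3.1]. The loss is the negative ELBO,
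$$\mathcal L(\eta)=D_{\mathrm{KL}}(q_\eta\Vert p_0)-\mathbb E_\eta[\ell].$$
Another weight on the KL term amounts to rescaling $\ell$. With the Fisher matrix $\mathcal I(\eta)=\mathrm{Cov}_\eta(T)$, the natural gradient step is
$$\mathcal U(\eta)=\eta-\alpha\,\mathcal I(\eta)^{-1}\nabla\mathcal L(\eta).$$
As in [1], the predictive map is $F_\eta(x)=\mathbb E_\eta f(x;\theta)$. Its equivariance defect is $\Delta_F^{\mathrm{eq}}(\eta)=\mathbb E\Vert F_\eta(gx)-gF_\eta(x)\Vert^2$, where $x\sim P_{\mathcal X}$ and $g$ is uniform on $G$.

**Stability.** On $H_G$, the gradient of $\mathcal L$ is tangential. The Fisher matrix and the Hessian commute with $G$ there, so each splits into a tangential and a transverse block. A *constrained minimum* is a critical point in $H_G$ whose tangential Hessian is positive definite. Exact gradient descent with small steps converges to it from nearby points of $H_G$.

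The *index* of a critical point in $H_G$ is the number of negative eigenvalues of its transverse Hessian. A positive index makes the point unstable for both plain and natural gradient descent.

**The test network.** The theorem of [1] covers every compatible network. Any strengthening at that level of generality must cover a single ReLU unit with an input offset,
$$f(x;\theta)=\max\{0,\langle\theta,x'\rangle+x_0\},\qquad x=(x',x_0)\in\mathbb R^n\times\mathbb R,\qquad gx=(gx',x_0).$$
A *ReLU data set* is a finite regression data set for this network, with unit Gaussian noise and invariant labels, fully augmented by $G$.

### 3.2 Quadratic closure induces attraction

Attraction turns out to be governed by one further closure property.

**Definition 3.2.** A family is *quadratically closed* if $P(bb')\in\mathcal S$ for all $b,b'\in\mathcal S_\perp$.

**Theorem 3.3 (Attraction criterion).**

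(i) **Sufficiency.** *Let the family be quadratically closed. For every invariant log-likelihood and every compact $\mathcal K\subset H$, there is a $C>0$ such that*
$$\Vert\mathcal U(\eta)_\perp-(1-\alpha)\eta_\perp\Vert\le C\alpha\Vert\eta_\perp\Vert^2\qquad\text{for all }\eta\in\mathcal K,\ \alpha>0. \tag{1}$$
*At every critical point in $H_G$, the transverse Hessian equals the transverse Fisher matrix. In particular, every constrained minimum is a nondegenerate local minimum on $H$.*

(ii) **Necessity.** *Suppose the family is not quadratically closed. For every $\eta^*\in H_G$ and $\lambda>0$, there is a ReLU data set for which $\eta^*$ is critical and the transverse Hessian has an eigenvalue below $-\lambda$.*

The proof is in Appendix B. The factor $1-\alpha$ in (1) applies along all of $H_G$, also far from any minimum. The network and the data enter only through $C$.

Inequality (1) bounds the drift. Let $\alpha\le1$, let each natural gradient carry an error of norm at most $\varepsilon$, and assume $\Vert\eta^{(0)}_\perp\Vert+2\varepsilon\le 1/(2C)$. By induction, as long as the iterates stay in $\mathcal K$,
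$$\Vert\eta_\perp^{(t)}\Vert\le(1-\alpha/2)^t\Vert\eta^{(0)}_\perp\Vert+2\varepsilon .$$

**Example 3.4 (Gaussian families).** For a $G$-stable subspace $U\subseteq\Theta_\perp$, let $\mathcal Q_U$ consist of all $\mathcal N(\mu,\Sigma)$ where $\mu$ is arbitrary and $\Sigma$ commutes with $G$ and is the identity on $U^\perp$. Its statistics are the affine functions and the invariant quadratic forms on $U$, so it has $n+D(U)$ parameters. The space $\mathcal S_\perp$ consists of the linear forms on $\Theta_\perp$. Hence $\mathcal Q_{\Theta_\perp}$ is quadratically closed.

Under a permutation action, neither mean-field nor full-covariance Gaussians are quadratically closed. If $g$ moves the coordinate $i$, then $b=\theta_i^2-\theta_{gi}^2$ lies in $\mathcal S_\perp$, and $P(b^2)$ is a nonzero quartic.

### 3.3 The cost of stability

A quadratically closed family contains all invariant quadratic forms on $\Theta_\perp$, so it is large. One could hope for a cheaper guarantee that concerns only constrained minima, since training inside $H_G$ is not expected to end at other critical points. Our main theorem rules this out for smooth families and gives the exact trade-off. For an integer $j\ge0$, define
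$$\kappa(j)=\max\{\dim U:\ U\subseteq\Theta_\perp\text{ is }G\text{-stable and }D(U)\le j\}.$$

**Theorem 3.5 (Sharp lower bound).**

(i) **Lower bound.** *Consider any family with $\dim H_G\le n_G+j$ whose statistics are twice continuously differentiable near some point of $\Theta_G$. For every $\eta^*\in H_G$ and $\lambda>0$, there is a ReLU data set for which $\eta^*$ is a constrained minimum and the transverse Hessian has at least*
$$n_\perp-\kappa(j)$$
*eigenvalues below $-\lambda$.*

(ii) **Sharpness.** *There is a Gaussian family with at most $n+j$ parameters in which, for every invariant log-likelihood, every critical point in $H_G$ has index at most $n_\perp-\kappa(j)$.*

(iii) **Growth.** *We have $\kappa(j)\le2\sqrt{|G|\,j}$.*

The proof is in Appendix C. A family with at most $n+j$ parameters has $\dim H_G\le n_G+j$. Among smooth families of that size, the smallest possible worst-case index of a constrained minimum is therefore exactly $n_\perp-\kappa(j)$. Excluding all unstable directions takes exactly
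$$n+D(\Theta_\perp)\ \ge\ n+\frac{n_\perp^2}{4|G|}$$
parameters. For mean-field Gaussians under a free permutation action, $j=n/|G|$. At most $2\sqrt n$ of the $(1-1/|G|)n$ symmetry-breaking mean directions are then protected.

Part (i) holds for every invariant prior in the family. It also holds with inputs and labels in the unit ball, since replacing each $(x_i,y_i)$ by $M^2$ copies of $(x_i/M,y_i/M)$ changes $\ell$ only by a constant.

The instability is visible in the predictions, as the next statement shows (proof in Appendix C).

**Corollary 3.6 (Loss of equivariance).** *In Theorem 3.5(i), let $j<D(\Theta_\perp)$, and let $P_{\mathcal X}$ have full support and finite second moments. One can choose the data set, a transverse unit vector $v$ and constants $c,C>0$ with the following property. For all sufficiently small $\alpha,\varepsilon>0$, gradient descent with step size $\alpha$ started at $\eta^*+\varepsilon v$ reaches $\Delta^{\mathrm{eq}}_F\ge c$ within $C\alpha^{-1}\log(1/\varepsilon)$ steps.*

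The smoothness hypothesis in Theorem 3.5 cannot be dropped. With discontinuous statistics, linearly many parameters protect all constrained minima (proof in Appendix D).

**Proposition 3.7 (Discontinuous statistics).** *Every family with $k$ parameters is contained in one with at most $2k$ parameters in which, for every invariant log-likelihood, every constrained minimum is a nondegenerate local minimum on $H$.*

### 3.4 Unknown symmetries and global attraction

The invariance theorem of [1] also applies when the symmetry of the data is not known. The family $\mathcal Q_{\Theta_\perp}$, in contrast, depends on $G$. Suppose we know only that $G$ is a subgroup of a given group $\Gamma$. Whether one family can serve all candidates is decided by the structure of $\Gamma$.

**Theorem 3.8 (Unknown symmetry).** *Let $\Gamma$ be a nontrivial finite group of orthogonal maps of $\Theta$, and suppose that $\Theta$ contains its regular representation. A family that satisfies Assumption 3.1 and is quadratically closed for every subgroup of $\Gamma$ exists if and only if $\Gamma$ is cyclic of prime-power order.*

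The proof is in Appendix E. The rotation group $C_4$ used in [1] qualifies, but the full symmetry group of the square does not. For the latter, every closed family, however large, has a critical point of positive index for some subgroup and some ReLU data set augmented by that subgroup.

Finally, the attraction in Theorem 3.3 cannot be made global, and its basin has no radius independent of the data (proof in Appendix F).

**Proposition 3.9 (No global attraction).** *Consider any family with continuous statistics. For Lebesgue-almost every $\eta\in H\setminus H_G$, there is a ReLU data set for which $\eta$ is a nondegenerate local minimum of $\mathcal L$.*

## 4 Deep Networks

A layered network generates fewer likelihoods than the test unit with the same number of weights. It could therefore be cheaper to stabilize, for instance with one covariance block per neuron. We show that the cost remains quadratic when the first layer holds most of the weights.

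**Setup.** Consider a fully connected tanh network with biases, at least two hidden layers and one linear output. It has $d$ inputs, and its first hidden layer has width $m$. A group with $|G|\ge3$ permutes the inputs with at least one free orbit. It permutes the first hidden layer freely, and the other hidden layers in any way. It acts on the weights by the induced permutations, as in [1]. A *block Gaussian* family consists of all Gaussians whose covariance is block diagonal for a fixed partition of the weights into blocks that $G$ permutes.

**Theorem 4.1 (Deep networks).** *Let a closed family contain all $\mathcal N(\mu,\sigma^2I)$ and satisfy*
$$\dim H_G<\frac1{|G|}\binom m2\binom{d+1}2-\binom{n_G+1}2 . \tag{2}$$
*Then there are an invariant prior in the family, a noise variance and an augmented regression data set for which $\mathcal L$ has a critical point in $H_G$ of positive index. For block Gaussian families, this point is a constrained minimum.*

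The proof is in Appendix G.

**Example 4.2.** Let $C_4$ rotate $28\times28$ images and act freely on hidden layers of widths $128$ and $64$. Then $n=108{,}801$ and $n_G=27{,}201$. The right side of (2) is $255{,}326{,}239$. The space $\Theta_\perp$ contains $c=27{,}200$ copies each of the sign representation and the planar rotation representation, so $D(\Theta_\perp)=\binom{c+1}2+c^2$.

| Family | $\dim H_G$ | Worst-case behavior |
|---|---|---|
| Mean-field Gaussian | $54{,}402$ | unstable constrained minimum |
| One covariance block per neuron | $\approx1.0\cdot10^7$ | unstable constrained minimum |
| Any closed family containing the isotropic Gaussians | $\le2.55\cdot10^8$ | critical point of positive index |
| $\mathcal Q_{\Theta_\perp}$ with the statistic $\Vert\theta\Vert^2$ added | $\approx1.11\cdot10^9$ | $H_G$ locally attracting |

## 5 Conclusion and limitations

The invariance of $H_G$ under augmented training can be strengthened to local attraction exactly for quadratically closed families. For smooth families, we determined how much of this stability each parameter budget can guarantee. Global attraction and, in general, attraction for unknown symmetries remain out of reach at every size.

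Our lower bounds concern worst-case data. They do not show that the drift measured in [1] is caused by negative curvature. The exact count in Theorem 3.5 uses a single unit. For deep networks, the bound loses a constant factor and requires a choice of prior and noise level. We also leave open whether continuous but nonsmooth statistics can beat the quadratic cost.

## Appendix A. Derivatives and realizable Hessians

Since $H$ is open and $\mathcal S$ contains the linear functions, $\Vert T\Vert$ and $\Vert\theta\Vert$ have exponential moments, locally uniformly in $\eta$. All expectations below are therefore smooth in $\eta$ and can be differentiated under the integral.

Let $\Lambda(\eta)=\mathcal I(\eta)^{-1}\mathrm{Cov}_\eta(T,\ell)$. Up to a constant, $s_{\Lambda(\eta)}$ is the orthogonal projection of $\ell$ onto $\mathcal S$ in $L^2(q_\eta)$. Let $r_\eta$ be the residual of this projection, so that $\mathbb E_\eta[s\,r_\eta]=0$ for all $s\in\mathcal S$. The following identities are standard.

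**Lemma A.1.** *We have $\mathcal U(\eta)=(1-\alpha)\eta+\alpha\Lambda(\eta)$, and the Jacobian $\Lambda'$ satisfies*
$$u^\top\mathcal I(\eta)\Lambda'(\eta)v=\mathbb E_\eta[s_us_vr_\eta]. \tag{3}$$
*A point is critical if and only if $\Lambda(\eta)=\eta$. At such a point,*
$$u^\top\nabla^2\mathcal L(\eta)v=\mathrm{Cov}_\eta(s_u,s_v)-\mathbb E_\eta[s_us_vr_\eta]. \tag{4}$$
*For $\eta\in H_G$, the residual $r_\eta$ is invariant and $\Lambda(\eta)_\perp=0$.*

*Proof.* The KL term is $\eta^\top\nabla A-A$, with gradient $\mathcal I\eta$. The gradient of $\mathbb E_\eta\ell$ is $\mathrm{Cov}_\eta(T,\ell)$. Thus $\nabla\mathcal L=\mathcal I(\eta-\Lambda)$.

Fix $\eta$ and put $s=s_u-\mathbb E_\eta s_u$. Differentiating $\mathbb E_{\eta+tv}[s\,r_{\eta+tv}]=0$ at $t=0$ gives
$$\mathbb E_\eta[s\,(s_v-\mathbb E_\eta s_v)\,r_\eta]=u^\top\mathcal I\Lambda'v .$$
This is (3), because $r_\eta\perp\mathcal S$. At a critical point, $\nabla^2\mathcal L=\mathcal I-\mathcal I\Lambda'$, which gives (4). Finally, if $q_\eta$ is invariant, the projection onto $\mathcal S$ commutes with $G$. ∎

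We next show that ReLU data sets give full control over the last term of (4). Write $f_x=f(x;\cdot)$. Let $\mathcal S^2$ be the span of all products of two elements of $\mathcal S$. It is finite-dimensional and contains $\mathcal S$.

**Lemma A.2.** *If a finite signed measure $\nu$ with finite first moment satisfies $\int f_x\,d\nu=0$ for every input $x$ of the test unit, then $\nu=0$.*

*Proof.* For fixed $x'$, the second distributional derivative of $x_0\mapsto\int f_x\,d\nu$ is the image of $\nu$ under $\theta\mapsto-\langle\theta,x'\rangle$. All these images vanish, so the Fourier transform of $\nu$ vanishes. ∎

Dropping an additive constant, the log-likelihood of a ReLU data set is
$$\ell=|G|\sum_i\Big(y_i\,Pf_{x_i}-\tfrac12P(f_{x_i}^2)\Big). \tag{5}$$

**Lemma A.3.** *Let $\eta\in H$, and let $\mathcal W\subseteq\mathcal S^2$ be a subspace on which $w\mapsto P(wq_\eta)$ is injective. Then every linear functional on $\mathcal W$ equals $w\mapsto\mathbb E_\eta[w\ell]$ for some $\ell$ of the form (5).*

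*Proof.* We have $\mathbb E_\eta[w\,Pf_x]=\int f_x\,P(wq_\eta)\,d\theta$. By Lemma A.2, these functionals of $w$ have no common kernel as $x$ varies. Finitely many of them, at inputs $x_i$, thus form a basis of the dual of $\mathcal W$. Fix these inputs. The squared terms in (5) then contribute a fixed functional, and the labels $y_i$ can be chosen to produce any desired total. ∎

**Lemma A.4.** *Let $\eta^*\in H_G$. Let $\tau$ be a linear functional on $\mathcal S^2$ that satisfies $\tau\circ P=\tau$ and vanishes on $\mathcal S$. There is a ReLU data set for which $\eta^*$ is critical and*
$$u^\top\nabla^2\mathcal L(\eta^*)v=\mathrm{Cov}_{\eta^*}(s_u,s_v)+\tau(s_us_v).$$

*Proof.* On $\mathcal W=P\mathcal S^2$ we have $P(wq_{\eta^*})=wq_{\eta^*}$, so Lemma A.3 applies. Choose the data such that
$$\mathbb E_{\eta^*}[w\ell]=\mathbb E_{\eta^*}[ws_{\eta^*}]-\tau(w)\qquad\text{for all }w\in\mathcal W.$$
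Both sides are unchanged when $w$ is replaced by $Pw$, so the identity holds on all of $\mathcal S^2$. Taking $w\in\mathcal S$ shows that the projection of $\ell$ onto $\mathcal S$ is $s_{\eta^*}$. Hence $\eta^*$ is critical and $r_{\eta^*}=\ell-s_{\eta^*}$. Now apply (4). ∎

## Appendix B. Proof of Theorem 3.3

**(i) Sufficiency.** Let $\eta\in H_G$, let $v$ be transverse, and let $u$ be arbitrary. Since $P(s_{u_G}s_v)=s_{u_G}Ps_v=0$, quadratic closure gives $P(s_us_v)\in\mathcal S$. Both $q_\eta$ and $r_\eta$ are invariant, so
$$\mathbb E_\eta[s_us_vr_\eta]=\mathbb E_\eta[P(s_us_v)\,r_\eta]=0 . \tag{6}$$
Together with (4), this proves the claim about the Hessian. Together with (3), it gives $\Lambda'(\eta)v=0$.

Now let $\eta\in\mathcal K$. The segment from $\eta_G$ to $\eta$ lies in the convex hull of $G\mathcal K$, a compact subset of $H$. We have shown that $\Lambda(\eta_G)_\perp=0$ and $\Lambda'(\eta_G)\eta_\perp=0$. Taylor's theorem gives $\Vert\Lambda(\eta)_\perp\Vert\le C\Vert\eta_\perp\Vert^2$, which is (1).

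**(ii) Necessity.** By polarization, some $b\in\mathcal S_\perp$ has $P(b^2)\notin\mathcal S$. Choose a linear functional $\tau_0$ on $\mathcal S^2$ that vanishes on $\mathcal S$ and equals $-1$ at $P(b^2)$. Apply Lemma A.4 with $\tau=t\,\tau_0\circ P$. The Hessian in the direction $b$ is $\mathrm{Var}_{\eta^*}(b)-t$, and $t$ can be arbitrarily large. ∎

## Appendix C. Proofs of Theorem 3.5 and Corollary 3.6

**Step 1: Rank reduction.** Let $\theta_0\in\Theta_G$ be a point near which the statistics are $C^2$. For $a\in\mathcal S_G$, let $B_a$ be the $\Theta_\perp$-block of $\nabla^2a(\theta_0)$. The space $\mathcal S_G$ has dimension $\dim H_G+1$. The map $a\mapsto B_a$ annihilates the constants and the $n_G$-dimensional space of invariant linear forms. Its image therefore has dimension at most $j$.

Consider the positive semidefinite operators $X$ on $\Theta_\perp$ that commute with $G$ and satisfy
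$$\mathrm{tr}(XB_a)=\mathrm{tr}(B_a)\qquad\text{for all }a\in\mathcal S_G.$$
The identity is one of them. Choose one of minimal rank, and let $U$ be its range, which is $G$-stable.

We claim that $D(U)\le j$. Otherwise there is a nonzero symmetric $Y$, supported on $U$ and commuting with $G$, with $\mathrm{tr}(YB_a)=0$ for all $a$. After a change of sign, $Y$ has a negative eigenvalue. Since $X$ is positive definite on $U$, there is a first $t>0$ at which $X+tY$ becomes singular on $U$. This operator meets all the conditions and has smaller rank, a contradiction. Hence $\dim U\le\kappa(j)$.

**Step 2: The data set.** Let $K$ equal $X-I$ on $\Theta_\perp$ and zero on $\Theta_G$. For $t>0$, define
$$\tau(w)=t\,\mathrm{tr}\big(K\,\nabla^2w(\theta_0)\big),\qquad w\in\mathcal S^2 .$$
Since $G$ fixes $\theta_0$ and commutes with $K$, we have $\tau\circ P=\tau$. Thus $\tau$ vanishes on $\mathcal S_\perp$. It vanishes on $\mathcal S_G$ by the choice of $X$. Take the data set given by Lemma A.4.

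**Step 3: The Hessian.** Let $s\in\mathcal S$. Since $\tau(s)=0$, the product rule gives
$$\tau(s^2)=2t\,\nabla s(\theta_0)^\top K\,\nabla s(\theta_0).$$
If $s$ is invariant, then $\nabla s(\theta_0)\in\Theta_G$, so $\tau(s^2)=0$. The tangential Hessian is therefore the tangential Fisher matrix, and $\eta^*$ is a constrained minimum for every $t$.

If $s=\langle u,\cdot\rangle$ with $u\in\Theta_\perp\cap U^\perp$, then $Ku=-u$. The Hessian in this transverse direction is $\mathrm{Var}_{\eta^*}(s)-2t\Vert u\Vert^2$. These directions form a space of dimension at least $n_\perp-\kappa(j)$. For large $t$, the min–max principle proves (i).

**Step 4: Sharpness.** Take a subspace $U$ attaining $\kappa(j)$, and the family $\mathcal Q_U$. It has at most $n+j$ parameters, and its transverse space has dimension $n_\perp$. For $u\in U$, the function $P(\langle u,\cdot\rangle^2)$ is a statistic of $\mathcal Q_U$. As in (6), the Hessian at a critical point in $H_G$ equals the Fisher form in these directions. The transverse Hessian is thus positive definite on a space of dimension $\kappa(j)$, which proves (ii).

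**Step 5: Growth.** Let the real irreducible representations of $G$ have dimensions $d_i$, and let their commutants have dimensions $e_i\in\{1,2,4\}$. Wedderburn's theorem gives $\sum_id_i^2/e_i=|G|$. If $U$ has multiplicities $m_i$, counting real, complex and quaternionic Hermitian matrices yields
$$D(U)=\sum_i\Big(m_i+e_i\binom{m_i}2\Big)\ge\frac14\sum_ie_im_i^2 .$$
By Cauchy–Schwarz, $(\dim U)^2=(\sum_im_id_i)^2\le4|G|D(U)$. This proves (iii). ∎

**Proof of Corollary 3.6.** Since $j<D(\Theta_\perp)$, we have $\kappa(j)<n_\perp$. The determinant of the Hessian in Step 3 is a polynomial in $t$ that is nonzero at $t=0$. Choose a large $t$ for which the Hessian is nonsingular, and let $v$ be a transverse unit eigenvector with eigenvalue below $-\lambda$.

Put $\mathcal L^*=\mathcal L(\eta^*)$. For small $\delta>0$ and some $c_1>0$, the following hold on the closed ball of radius $2\delta$ about $\eta^*$:

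- $\Vert\nabla\mathcal L\Vert^2\ge c_1|\mathcal L-\mathcal L^*|$, because the Hessian is nonsingular;
- $\mathcal L>\mathcal L^*$ on $H_G\setminus\{\eta^*\}$, because $\eta^*$ is a constrained minimum.

For small $\alpha$, a gradient step from the ball of radius $\delta$ has length at most $\delta$ and lowers $\mathcal L$ by at least $\frac\alpha2\Vert\nabla\mathcal L\Vert^2$. The quantity $\mathcal L^*-\mathcal L$ starts above $\lambda\varepsilon^2/4$ and grows by a factor of at least $1+c_1\alpha/2$ with each such step. It is bounded on the ball. Within $C\alpha^{-1}\log(1/\varepsilon)$ steps, the iterates therefore enter the compact set
$$E=\{\eta:\ \delta\le\Vert\eta-\eta^*\Vert\le2\delta,\ \mathcal L(\eta)\le\mathcal L^*\},$$
which is disjoint from $H_G$.

If $\Delta_F^{\mathrm{eq}}(\eta)=0$, continuity and full support give $F_\eta(gx)=F_\eta(x)$ for all $g$ and $x$. Averaging over $g$ yields $\int f_x(Pq_\eta-q_\eta)\,d\theta=0$, so $\eta\in H_G$ by Lemma A.2. The defect is continuous in $\eta$ by dominated convergence. It therefore has a positive minimum $c$ on $E$. ∎

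## Appendix D. Proof of Proposition 3.7

Let $c(\theta)$ be the lexicographically largest point of the orbit of $\theta$. Enlarge $\mathcal S$ by the invariant functions $s\circ c$ for $s\in\mathcal S$. This adds at most $k$ parameters and leaves $\mathcal S_\perp$ unchanged. Since $|s\circ c|\le\max_g|s\circ g|$, the original members lie in the interior of the new parameter domain.

At a constrained minimum of the enlarged family, with residual $r$, write the Hessian form (4) as $\mathcal H(s)=\mathbb E[s^2(1-r)]-(\mathbb Es)^2$. Let $0\ne b\in\mathcal S_\perp$, so that $\mathbb Eb=0$. The functions $a_g=b\circ g\circ c$ are invariant statistics, and $P(b^2)=\frac1{|G|}\sum_ga_g^2$. Hence
$$\mathcal H(b)=\mathbb E[P(b^2)(1-r)]=\frac1{|G|}\sum_g\Big(\mathcal H(a_g)+(\mathbb Ea_g)^2\Big).$$
The tangential Hessian is positive definite, so each summand is positive unless $a_g=0$. Not all $a_g$ vanish, and therefore $\mathcal H(b)>0$. ∎

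## Appendix E. Proof of Theorem 3.8

**Sufficiency.** The subgroups of a cyclic group of prime-power order form a chain $G_0<G_1<\dots<G_a=\Gamma$, with $G_0$ trivial. Let $P_i$ be the average over $G_i$. Start from the space $\mathcal S^{(0)}$ of affine functions and set
$$\mathcal S^{(i)}=\mathcal S^{(i-1)}+\mathrm{span}\{P_i(bb'):\ b,b'\in(1-P_i)\mathcal S^{(i-1)}\}.$$
These spaces are finite-dimensional. They are $\Gamma$-stable because $\Gamma$ is abelian. Everything added at stage $i$ or later is $G_i$-invariant, so $(1-P_i)\mathcal S^{(a)}=(1-P_i)\mathcal S^{(i-1)}$. Hence $\mathcal S^{(a)}$ is quadratically closed for every $G_i$. It consists of polynomials, and we take $p_0\propto\exp(-\Vert\theta\Vert^{2M})$ with $2M$ larger than all their degrees.

**Necessity.** Let $\mathcal S$ be quadratically closed for every subgroup, and write $g\cdot s=s\circ g^{-1}$. Let $V_p$ be the complex span of the homogeneous polynomials of degree $p$ that lie in $\mathcal S$. The group $\Gamma$ acts nontrivially on $V_1$, and $\mathcal S$ is finite-dimensional. So there is a largest $p$ for which $\Gamma$ acts nontrivially on $V_p$. Let $N\ne\Gamma$ be the kernel of that action.

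We claim that every $g\notin N$ generates $\Gamma$. Choose $0\neq s\in V_p$ with $g\cdot s=\zeta s$ and $\zeta\ne1$. Suppose that some $\gamma\in\Gamma$ lies outside $\langle g\rangle$. The regular representation provides independent linear forms $\theta_h$, $h\in\Gamma$, with $h'\cdot\theta_h=\theta_{h'h}$. With $o$ the order of $g$, put
$$u=\sum_{i=0}^{o-1}\zeta^i\theta_{g^i},\qquad u'=\sum_{i=0}^{o-1}\zeta^i\theta_{g^i\gamma}.$$
Both are eigenvectors of $g$ with eigenvalue $\zeta^{-1}$. Thus $s$, $u$ and $u'$ average to zero over $\langle g\rangle$, while $su$ and $su'$ are $\langle g\rangle$-invariant. Quadratic closure for $\langle g\rangle$, extended complex-bilinearly, gives $su,su'\in V_{p+1}$.

By the maximality of $p$, both products are fixed by $\gamma$. It follows that
$$(\gamma\cdot u)\,u'=u\,(\gamma\cdot u').$$
By unique factorization, the linear form $u$ is proportional to $\gamma\cdot u$ or to $u'$. The variables in these two forms are indexed by $\gamma\langle g\rangle$ and $\langle g\rangle\gamma$, and both sets are disjoint from $\langle g\rangle$. This contradiction proves the claim.

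Thus $\Gamma$ is cyclic, and all its proper subgroups lie in $N$. If two distinct primes divided $|\Gamma|$, the two subgroups with those indices would generate $\Gamma$, forcing $N=\Gamma$. Hence $|\Gamma|$ is a prime power. ∎

## Appendix F. Proof of Proposition 3.9

Let $w_1,\dots,w_M$ be a basis of $\mathcal S^2$, and choose points $\theta_1,\dots,\theta_M$ with $\det[w_a(\theta_b)]\ne0$. Choose $v\in\Theta$ with trivial stabilizer. For each tuple $(g_1,\dots,g_M)\in G^M$ other than the identity, the expression $\sum_b\langle v,g_b\theta_b-\theta_b\rangle$ is a nonzero linear function of the points. After a small perturbation of the points, none of these expressions vanishes. By continuity, the determinant remains nonzero.

The function
$$\Phi(\eta)=\det\big[P(w_ae^{s_\eta})(\theta_b)\big]_{a,b}$$
is real analytic on $\mathbb R^k$. Restrict it to the line on which $s_\eta$ equals $t\langle v,\cdot\rangle$ up to a constant. There it is a positive multiple of
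$$\sum_{g_1,\dots,g_M}\det[w_a(g_b\theta_b)]\ \exp\Big(t\sum_b\langle v,g_b\theta_b\rangle\Big).$$
The identity tuple has a nonzero coefficient, and no other tuple has the same exponent. Hence $\Phi\not\equiv0$, and $\Phi(\eta)\ne0$ for almost every $\eta$.

For such $\eta\in H$, the map $w\mapsto P(wq_\eta)=e^{-A(\eta)}p_0\,P(we^{s_\eta})$ is injective on $\mathcal S^2$. Lemma A.3 provides data with $\mathbb E_\eta[w\ell]=\mathbb E_\eta[ws_\eta]$ for all $w\in\mathcal S^2$. By Lemma A.1, $\eta$ is then critical with Hessian $\mathcal I(\eta)\succ0$. ∎

## Appendix G. Proof of Theorem 4.1

**Step 1: An invariant weight vector.** Choose first-layer rows $w_1,\dots,w_m\in\mathbb R^d$ with $w_{gi}=gw_i$ such that any three are linearly independent. To see that this is possible, note that one row per orbit can be chosen freely. For each triple, independence is a Zariski-open condition on these choices. It is also satisfiable. If at least two neurons of the triple share an orbit, give that orbit a standard basis vector from a free input orbit. Any remaining rows can be chosen independently, since $d\ge|G|\ge3$. A generic choice thus works for all triples.

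Set all later weights to $1$ and all biases to $0$. This defines a point $\mu\in\Theta_G$, at which
$$f(x;\mu)=\psi(S(x)),\qquad S(x)=\sum_i\tanh\langle w_i,x\rangle .$$
Here $\psi$ is analytic, bounded and nonconstant, so $\psi''\not\equiv0$. The function $S$ is nonconstant, because its complex extension has poles. Indeed, no two rows are parallel, so the poles of one summand cannot cancel. Therefore $\psi''\circ S\not\equiv0$.

**Step 2: Many independent second derivatives.** Write $c_i(x)=\cosh\langle w_i,x\rangle$, and let $W$ be the first-layer weight matrix. For $i\ne l$,
$$\frac{\partial^2f}{\partial W_{ia}\,\partial W_{lb}}(x;\mu)=\psi''(S(x))\,\frac{x_ax_b}{c_i(x)^2c_l(x)^2}.$$
We claim that these functions, indexed by $i<l$ and $a\le b$, are linearly independent. A linear relation would give quadratic forms $Q_{il}$ with
$$\sum_{i<l}Q_{il}\prod_{h\ne i,l}c_h^2=0\quad\text{on }\mathbb C^d .$$
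Fix $i<l$ and zeros $z_1,z_2$ of $\cosh$. On the affine space $\{\langle w_i,x\rangle=z_1,\ \langle w_l,x\rangle=z_2\}$, all other terms of the sum vanish. No $c_h$ with $h\ne i,l$ vanishes identically there, because $w_i,w_l,w_h$ are independent. So $Q_{il}$ vanishes on this space. As $z_1$ and $z_2$ range independently over an infinite set, $Q_{il}=0$.

The corresponding entries of $\nabla^2(Pf_x)(\mu)$ are averages of these functions over $G$-orbits of indices. Entries from different orbits are therefore independent functions of $x$. The number $R$ of orbits is at least $\frac1{|G|}\binom m2\binom{d+1}2$. Hence there are inputs $x_1,\dots,x_R$ such that the map
$$y\mapsto\nabla^2h_y(\mu),\qquad h_y=\sum_{i=1}^Ry_i\,Pf_{x_i},$$
is injective on $\mathbb R^R$.

**Step 3: Labels that leave the gradient unchanged.** Let $q=\mathcal N(\mu,\sigma^2I)$ and $M_y=\mathbb E_q\nabla^2h_y$. All derivatives of $h_y$ grow at most polynomially. By Step 2, there is a $c>0$ with $\Vert M_y\Vert_{\mathrm{op}}\ge c$ for all unit vectors $y$ and all small $\sigma$. We impose the linear conditions
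$$\mathrm{Cov}_q(a,h_y)=0\quad(a\in\mathcal S_G),\qquad v^\top M_yv=0\quad(v\in\Theta_G). \tag{7}$$
There are at most $\dim H_G+\binom{n_G+1}2$ independent conditions, which is less than $R$ by (2). For each $\sigma$, they thus have a unit solution $y$. By invariance, $h_y$ is also uncorrelated with $\mathcal S_\perp$.

The matrix $M_y$ commutes with $G$, so (7) implies that it vanishes on $\Theta_G$. After changing the sign of $y$ if necessary, some unit vector $u\in\Theta_\perp$ satisfies $u^\top M_yu\ge c$.

Write $\theta=\mu+\sigma z$, and let $Z_B=z^\top Bz-\mathrm{tr}B$ for symmetric $B$. Gaussian integration by parts gives
$$\mathrm{Cov}_q(Z_B,h_y)=\sigma^2\,\mathrm{tr}(BM_y). \tag{8}$$
In the same way, $h_y$ has covariance $O(\sigma^p)$ with each Hermite polynomial of degree $p$ in $z$, uniformly over unit vectors $y$. Put $t=3/(c\sigma^2)$ and define
$$\mathcal H(s)=\mathrm{Var}_q(s)-t\,\mathrm{Cov}_q(s^2,h_y),\qquad s\in\mathcal S.$$
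By (8), the transverse statistic $\langle u,z\rangle$ has $\mathcal H(\langle u,z\rangle)\le-2$.

**Step 4: Tangential directions for block Gaussians.** In such a family, every centered $a\in\mathcal S_G$ has the form $\langle v,z\rangle+Z_B$, where $v\in\Theta_G$ and $B$ is block diagonal and commutes with $G$. Its variance is $\Vert v\Vert^2+2\,\mathrm{tr}B^2$. The Hermite components of $a^2$ of degrees one and two add up to
$$4\langle Bv,z\rangle+4Z_{B^2}+Z_{vv^\top}.$$
The first two terms lie in $\mathcal S_G$. By (7) and (8), all three are uncorrelated with $h_y$. Only the components of degrees three and four contribute, so $\mathcal H(a)=(1+O(\sigma))\mathrm{Var}_q(a)$, uniformly in $a$. For small $\sigma$, the form $\mathcal H$ is therefore positive definite on tangential directions.

**Step 5: The data set and the prior.** Fix a small $\sigma$ as above. With noise variance $\nu$ and labels $\nu ty_i/|G|$, the augmented log-likelihood is, up to a constant,
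$$\ell=t\,h_y-\frac{|G|}{2\nu}\sum_iP(f_{x_i}^2).$$
It converges to $t\,h_y$ in $L^2(q)$ as $\nu\to\infty$.

Parametrize the family with base measure $q$, and let $\xi=\Lambda(0)$ be the regression coefficient of $\ell$ under $q$. It is tangential. It tends to $0$ as $\nu\to\infty$, because $h_y$ is uncorrelated with $\mathcal S$. For large $\nu$, we may therefore take the invariant member $q_{-\xi}$ as the prior. Up to a constant, the loss becomes
$$D_{\mathrm{KL}}(q_\eta\Vert q)-\mathbb E_\eta[\ell-s_\xi].$$
By Lemma A.1, $q$ is a critical point. The residual converges to $t(h_y-\mathbb E_qh_y)$ in $L^2(q)$, so the Hessian form (4) converges to $\mathcal H$. For large $\nu$, Step 3 gives a positive index. For block Gaussian families, Step 4 shows that $q$ is also a constrained minimum. ∎
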